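# COMPUTING THE mEJR+ FACTOR VIA A SLIDING WINDOW

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The mEJR+ factor measures how far a slate of $k$ representatives is from proportionally representing $n$ voters in a metric space. Anonymous (2026) use it as a reward for reinforcement learning and prove that it can be computed in $O(n^2(\log n+k))$ time. Their algorithm deletes voters one at a time while maintaining an order statistic for every candidate. We give a simpler proof of the same deterministic bound. When two sorted lists of the voters are written end to end, each group of voters spans a window, and the ratio to be maximized can be read off the two ends of that window. The factor is then found by sliding a window and counting the voters that appear in it twice.

## 1 INTRODUCTION

In simulation-augmented generation, a model answers a contested question by consulting simulated individuals. Only $k$ of the $n$ available simulations are queried, and Kraiczy et al. (2026) ask that these $k$ represent the whole pool proportionally. Anonymous (2026) train a router to make this choice. Their reward is derived from the *mEJR+ factor*, a quantitative form of the metric version (Kellerhals & Peters, 2024) of the axiom EJR+ (Brill & Peters, 2023).

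**The verification challenge.** The factor is a maximum over exponentially many groups of voters, and training evaluates it for every sampled slate. The main theorem of Anonymous (2026) states that it can be computed exactly in $O(n^2(\log n+k))$ time.

**Prior work and its limitations.** Theirs is the only earlier proof that we know of. For each group-size threshold $q$, their algorithm deactivates voters from best served to worst served. In each round it finds the smallest ball around an unselected candidate that still holds $q$ active voters. This requires a pointer to the $q$th nearest active voter of every candidate, rank tables to decide which pointers a deletion affects, and a search past inactive voters to repair them. The analysis needs an invariant for the pointers and an amortized bound for the searches.

**Our approach: list every voter twice.** We never compute the smallest ball. Fix one threshold and one candidate. List the voters by how well the slate serves them, and then list them again by distance from the candidate. A group's ratio depends only on its first and last positions in this sequence. It therefore suffices to examine windows in which enough voters occur twice, and a counter recognizes these.

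The sorted lists are those of Anonymous (2026), and our last step parallels their argument about the first member of a group to be deleted. Sliding windows are a standard technique. What we add is the reduction to repeated entries in a single sequence. Appendix B discusses related scans.

Our contributions are:

- **A description of the factor by windows.** The maximum over groups becomes a maximum over windows in sequences of length $2n$.
- **A shorter algorithm and proof.** Each step moves one end of one window by one position. The per-candidate pointers, their invariant, the rank tables and the amortized searches all disappear. Ties and zero distances need no separate argument.

### 1.1 Preliminaries

Let $N=[n]$ be the set of voters, who are also the candidates. A *slate* is a set $X\subseteq N$ of size $k$, where $1\le k<n$. The distance between $i$ and $j$ is $\Delta(i,j)\ge0$, and distinct voters may be at distance zero. As in Anonymous (2026), a distance lookup, comparison or arithmetic operation takes constant time.

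For $\ell\in[k]$, put $q_\ell=\lceil \ell n/k\rceil$, and let $\Delta_\ell(i,X)$ be the $\ell$th smallest of the $k$ distances from $i$ to the members of $X$. For a nonempty group $S\subseteq N$, put
$$r_X(S)=\min_{c\in N\setminus X}\ \max_{i\in S}\Delta(i,c).$$

We set $0/0=0$, and $a/0=+\infty$ for $a>0$. Then for all finite $a,b,\beta\ge0$, we have $a\le\beta b$ if and only if $a/b\le\beta$. The ratio $a/b$ is nondecreasing in $a$ and nonincreasing in $b$.

## 2 PROPORTIONALITY FROM WINDOWS

**Definition 1** (mEJR+ factor; Anonymous, 2026). The factor $\beta^\star(X)$ is the least finite $\beta\ge0$ such that
$$\min_{i\in S}\Delta_\ell(i,X)\le\beta\, r_X(S)\qquad\text{for all }\ell\in[k]\text{ and all }S\subseteq N\text{ with }|S|\ge q_\ell .$$
It is $+\infty$ if there is no such $\beta$. The slate *satisfies mEJR+* when $\beta^\star(X)\le1$.

**Theorem 1** (Anonymous, 2026). *A deterministic algorithm computes $\beta^\star(X)$ exactly, for any slate $X$ of size $k$, in $O(n^2(\log n+k))$ time.*

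Comparing the output with $1$ gives the following.

**Corollary 1.** *Satisfaction of mEJR+ can be decided within the same time bound.*

### 2.1 Computing the mEJR+ Factor

An inequality in Definition 1 holds for the minimizing candidate $c$ exactly when it holds for every $c\in N\setminus X$. Hence
$$\beta^\star(X)=\max_{\ell\in[k]}\ \max_{c\in N\setminus X}\ \max_{|S|\ge q_\ell}\rho_{\ell,c}(S),
\qquad\text{where}\qquad
\rho_{\ell,c}(S)=\frac{\min_{i\in S}\Delta_\ell(i,X)}{\max_{i\in S}\Delta(i,c)}. \tag{1}$$

Fix $\ell$ and $c$. Let $T_\ell$ be the list of voters sorted by the key $\Delta_\ell(i,X)$, and let $L_c$ be the list sorted by the key $\Delta(i,c)$. Both orders are nondecreasing, with ties broken arbitrarily. Every voter occurs twice in the concatenation $T_\ell L_c$. Write $y_p$ for the key at position $p$ of this sequence.

A *window* is an interval of positions $[s,t]$ with $1\le s\le n<t\le 2n$. Its *value* is $y_s/y_t$. It is *full* if at least $q_\ell$ voters occur in it twice. The *span* of a nonempty group is the smallest window that contains both copies of each member. Because both halves of the sequence are sorted:

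**(a)** *Enlarging a window cannot increase its value.* The numerator can only fall, and the denominator can only rise.

**(b)** *The span of $S$ has value $\rho_{\ell,c}(S)$.* It starts at the first member of $S$ in $T_\ell$ and ends at the last member of $S$ in $L_c$.

Algorithm 1 shrinks the window from the left when it is full, and otherwise extends it to the right.

**Algorithm 1** mEJR+ factor by a sliding window

```
build the lists T_ℓ and L_c;  β ← 0
for each ℓ ∈ [k] and c ∈ N∖X:
    form the sequence T_ℓ L_c;  s ← 1;  t ← n+1
    while s ≤ n and t ≤ 2n:
        if [s,t] is full:  β ← max{β, y_s/y_t};  s ← s+1
        else:              t ← t+1
return β
```

**Lemma 1** (Runtime). *Algorithm 1 takes $O(n^2(\log n+k))$ time.*

*Proof.* We sort each voter's $k$ distances to $X$, and then the $k$ lists $T_\ell$ and the $n-k$ lists $L_c$. These are $2n$ sorts of at most $n$ items each, so they cost $O(n^2\log n)$.

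During a scan, we store how often each voter occurs in the window and how many voters occur twice. Initializing these counts costs $O(n)$. An iteration adds or drops one entry and so costs $O(1)$. There are at most $2n$ iterations in a scan and at most $kn$ scans. □

*Proof of Theorem 1.* By Lemma 1, it remains to show that the output equals (1). Consider the scan for any $\ell$ and $c$.

Every recorded window is full, so it contains the span of a group $S$ with $|S|\ge q_\ell$. By (a) and (b), its value is at most $\rho_{\ell,c}(S)$. Hence the output is at most $\beta^\star(X)$.

Conversely, let $|S|\ge q_\ell$, and let $[s^*,t^*]$ be the span of $S$. The scan starts with $s\le s^*$ and $t\le t^*$. As long as $s\le s^*$, the right end cannot move past $t^*$, because $[s,t^*]$ is full. So the scan cannot stop before the left end moves past $s^*$, and at that step it records a window $[s^*,t]$ with $t\le t^*$. This window lies inside the span of $S$. By (a) and (b), its value is at least $\rho_{\ell,c}(S)$. Hence the output is at least $\beta^\star(X)$. □

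## 3 DISCUSSION

**An example.** Place voters $A,B,C,D$ at the points $0,1,4,6$ of the real line. Take $X=\{A,B\}$, $\ell=1$ and $c=C$, so that $q_\ell=2$. The sequence is as follows.

| Position | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| Voter | A | B | **C** | **D** | **C** | **D** | B | A |
| Key | 0 | 0 | **3** | **5** | **0** | **2** | 3 | 4 |

The scan records the windows $[1,6]$, $[2,6]$ and $[3,6]$. The last of these is the span of $\{C,D\}$ and has value $3/2$. Indeed, both voters are within distance $2$ of $C$, and neither has a representative closer than $3$.

**Memory and scope.** The running time matches that of Anonymous (2026) and does not improve on it. Since the scans are independent, however, we may loop over $c$ first and discard each list $L_c$ after use. Apart from the input, the algorithm then needs $O(nk)$ memory, whereas their Algorithm 1 stores $\Theta(n^2)$ list entries. Like the original proof, ours does not use the triangle inequality.

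## A LLM USAGE

This paper, including its proof, was written by an AI model. The algorithm has not been implemented, and no claim is made about measured running times.

## B RELATED WORK

**Social choice.** Treating each pair $(\ell,c)$ separately is the usual way to verify EJR+ for approval ballots (Brill & Peters, 2023). Springham (2026, Sec. 5.2) notes that the same loop gives the exact threshold when the group size is relaxed. Chen et al. (2019, Sec. 4.3) audit proportional fairness by ranking the voters' individual distance ratios. That method does not directly give (1), where the numerator and denominator may come from different voters.

After Anonymous (2026), the closest work is that of He et al. (2026, Prop. 12). They decide the weaker axiom mPJR+ by sweeping a counter over $2n$ interval endpoints, two for each voter, once for every unselected candidate and proper subset of the slate. They merge the two kinds of endpoint in numerical order, which tests one fixed factor. Keeping the two kinds in separate halves of a sequence lets us find the optimal factor in one pass.

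**Two-threshold scans.** Advancing one threshold on success and the other on failure is a classical method. It appears in the work of Martello et al. (1984) on finding a feasible set whose largest and smallest costs are as close as possible. It also underlies saddleback search in a sorted matrix and the folklore scan for minimal windows in a string. The inner loop of Algorithm 1 is an instance of this method, and Section 2.1 proves everything about it that we use.
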